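# Exact solution of polyhedral best approximation problems with polynomially many projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the projection onto an intersection of polyhedra can be found exactly from a number of projections onto the individual polyhedra that is polynomial in the number of inequalities. The data are arbitrary real numbers, and the inequalities may be counted in extended formulations. The SHQP (supporting halfspace and quadratic programming) method itself always terminates, but its worst case is exponential.

**Contents.** 1. Introduction. 2. On the generalized lasso. 3. Preliminaries. 4. Algorithm statement. 5. Exact solution 1: The SHQP method. 6. Exact solution 2: Counting inequalities. 7. Exact solution 3: Extended formulations. 8. Lower bounds for all projection methods.

## 1. Introduction

Let $X$ be a real Hilbert space, let $d\in X$, and let $C_1,\dots,C_m\subset X$ be polyhedra with a common point. Our subject is the best approximation problem

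$$
(BAP)\qquad \min\ \tfrac12\|x-d\|^2\quad\text{s.t.}\quad x\in C:=C_1\cap\dots\cap C_m .
$$

Its solution is the projection $P_C(d)$. A projection method reaches the sets only through the maps $P_{C_i}$, and does not see their inequalities. We ask how many projections such a method needs to find $P_C(d)$ exactly.

### 1.1. Dykstra's algorithm for polyhedra

The standard projection method for the BAP is Dykstra's algorithm [Dyk83, BD86]. Its convergence is asymptotically linear for halfspaces [IP90, DH94] and for polyhedra [LT93]. Pang [Pan17] extended this to almost cyclic orders with additional quadratic programming steps, and showed that the dual objective drops by a fixed amount per cycle until the linear rate sets in. Later work treats accelerated variants and some nonpolyhedral sets [NF19, WP23].

The constants in these results depend on the geometry of the instance. For Dykstra's algorithm this is unavoidable: it can stall for arbitrarily long on a line and a square in the plane [BBHK20].

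### 1.2. The SHQP strategy and finite termination

Projecting an outside point onto $C_i$ yields a halfspace that contains $C_i$. The SHQP strategy [Pan15, Pan16] stores these halfspaces and projects onto their intersection by quadratic programming. It is meant to speed up projection methods, but what [Pan17] proves about it is that it preserves linear convergence.

In $\mathbb R^n$, the SHQP method is known to terminate on locally conical sets when $d-P_C(d)$ is interior to the normal cone of $C$ at $P_C(d)$ [Pan15, Theorem 3.5 of the arXiv version]. That result gives no bound on the number of steps. The same halfspaces drive the LP-Newton method, which is finite [FHYZ09], and they appear as deepest cuts in integer programming [Boy95, HT21]. For affine subspaces, Krylov and extrapolation methods terminate within a number of steps bounded by the dimension; see [CL26] for a recent account.

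### 1.3. Exact solutions from oracles

With a separation oracle, the ellipsoid method solves linear programs exactly, and the number of calls depends on the bit size of the inequalities [GLS88]. Dadush, Végh and Zambelli [DVZ22] allow real data and replace the bit size by a geometric condition number. Polytopes can also be reconstructed from other kinds of probes [DEY86]. We know of no earlier bound for the polyhedral BAP that is polynomial and independent of the numerical data.

### 1.4. Contributions of this paper

Let $N$ be the total number of inequalities defining the sets $C_i$. Let $E\le N$ be the total number needed when auxiliary variables are allowed (Definition 3.2). The number $E$ can be exponentially smaller than $N$. All methods below are deterministic, and none needs to know $N$ or $E$.

1. The SHQP method finds $P_C(d)$ within $N2^N$ iterations, with no regularity assumption. It can need $2^{(N-11)/2}$ iterations (Theorems 5.2 and 5.4).
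2. A refinement of SHQP finds $P_C(d)$ with $O(N(n+N))$ projections in $\mathbb R^n$, and with $O(N^3)$ in any Hilbert space. With more computation between projections, $N(4n+2m)$ suffice (Theorem 6.2 and Corollary 6.3).
3. Our main result is that $O(n^2(m+n)E(n+E)^2)$ projections suffice in $\mathbb R^n$, and $O(E^7)$ in any Hilbert space, however many facets the sets have (Theorem 7.8).
4. In the worst case every method needs $N-5$ projections, and also $\Omega(E^2)$ projections, already for two sets in the plane (Theorem 8.2).

Thus for fixed $n,m\ge2$ the optimal number of projections is of order $N$, and lies between orders $E^2$ and $E^3$.

These results count projections in exact arithmetic. We make no claim about bit complexity or numerical stability. The first two bounds in item 2 use only linear algebra and quadratic programs of polynomial size. The computation between projections in item 3 is not polynomial.

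### 1.5. Notation

We write $[1,m]$ for $\{1,\dots,m\}$ and $\mathbb B(c,\rho)$ for a closed ball. A *flat* is an affine subspace, possibly empty. For a nonempty closed convex set $D$ and $z\notin D$, put

$$
H(z,D):=\{\xi:\langle z-P_D(z),\,\xi-P_D(z)\rangle\le0\}.
$$

This halfspace contains $D$ and does not contain $z$.

## 2. On the generalized lasso

The lasso is the motivating example in [Pan17]. Its block version shows why $E$ is a more useful size than $N$. For matrices $\Phi_i$ and $\Psi_i$, consider

$$
\min_{w_1,\dots,w_m}\ \tfrac12\Big\|d-\sum_i\Phi_iw_i\Big\|^2+\sum_i\|\Psi_iw_i\|_1, \tag{2.1}
$$

and let

$$
C_i=\{x:\Phi_i^Tx=\Psi_i^Tu\text{ for some }u\text{ with }\|u\|_\infty\le1\}.
$$

By duality (see [Tib17]), the optimal residual $d-\sum_i\Phi_iw_i$ is $P_C(d)$. In the same way, the optimal residual of the problem with the single block $i$ and data $z$ is $P_{C_i}(z)$.

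When $\Phi_i$ is the identity, $C_i$ is a zonotope and may have exponentially many facets. Its description above, however, needs only two inequalities for each row and each column of $\Psi_i$. Theorem 7.8 therefore shows that polynomially many calls to black-box solvers for the single blocks determine the exact fit in (2.1), whatever the matrices are.

## 3. Preliminaries

**Definition 3.1.** (Projection method) A *projection method* is a deterministic rule that, given $d$, $m$ and the answers received so far, either requests a value $P_{C_i}(z)$ or stops and returns a point. Each request is a *call*.

**Definition 3.2.** (Two sizes of an instance) Let $C_i$ be defined by $N_i\ge1$ linear inequalities. An *extended formulation* of $C_i$ of size $E_i\ge1$ is a description

$$
C_i=\{x:G_ix+B_iu\le b_i\text{ for some real vector }u\},
$$

where $G_i:X\to\mathbb R^{E_i}$ is continuous and linear and $B_i$ is a real matrix. An equation counts as two inequalities. We put $N=\sum_iN_i$ and $E=\sum_iE_i$.

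We use the following standard facts about a nonempty polyhedron $D$.

* If $D=\{x:\langle a_s,x\rangle\le b_s\text{ for all }s\}$, then $z-P_D(z)$ is a nonnegative combination of those $a_s$ that are active at $P_D(z)$.
* Let $D\subset\mathbb R^n$ have affine hull $A$ and dimension $k\ge1$. A *facet* is a face of dimension $k-1$. Its *facet halfspace* is the halfspace that supports $D$ along it and has normal parallel to $A$. The set $D$ is the intersection of $A$ with its facet halfspaces.
* In any description of $D$ by finitely many inequalities, each facet is the subset of $D$ where one particular inequality is active.

**Lemma 3.3.** (Finding the affine hull) *Let $D\subset\mathbb R^n$ be nonempty, closed and convex. With at most $2n+1$ calls to $P_D$, one finds affinely independent points $q_0,\dots,q_k\in D$ whose affine hull is that of $D$.*

*Proof.* Let $q_0=P_D(d)$. We maintain the span $V$ of the vectors $q_j-q_0$ found so far, and a subspace $V'$ orthogonal to $D-q_0$. Both start as $\{0\}$. While $V+V'\ne\mathbb R^n$, take $g\neq0$ orthogonal to $V+V'$ and project $q_0+g$ and $q_0-g$.

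If both answers equal $q_0$, then $g$ is orthogonal to $D-q_0$, and we add it to $V'$. Otherwise one answer $p$ satisfies $|\langle g,p-q_0\rangle|\ge\|p-q_0\|^2>0$. Then $p-q_0\notin V+V'$, and we take $p$ as the next point. Each pair of calls raises $\dim(V+V')$, and at the end the affine hull of $D$ is $q_0+V$. ∎

We denote the barycenter of $q_0,\dots,q_k$ by $q$. From this simplex we also compute a number $\gamma>0$ with $\mathbb B(q,\gamma)\cap A\subset D$. The affine hull of $C_i$ is denoted by $A_i$.

## 4. Algorithm statement

We begin with the SHQP method, essentially as in [Pan15].

**Algorithm 4.1.** (SHQP method)

01 $\quad Q\leftarrow X$ and $x\leftarrow d$.
02 $\quad$ While $x\notin C$
03 $\qquad$ Choose $i$ with $x\notin C_i$, and let $Q\leftarrow Q\cap H(x,C_i)$.
04 $\qquad$ Optionally, intersect $Q$ with further closed halfspaces containing $C$.
05 $\qquad x\leftarrow P_Q(d)$.
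06 $\quad$ End while. Return $x$.

Line 04 may add the halfspaces produced by Dykstra's algorithm, which projects $x$ plus a correction vector. The next example shows that those halfspaces cannot replace line 03.

**Example 4.2.** (Dykstra's halfspaces do not give termination) In $\mathbb R^3$ let

$$
C_1=\{x_1=x_3=0\},\qquad C_2=\{x_1+x_2\le0\},\qquad d=(1,1,1).
$$

Then $P_C(d)=0$. Run the algorithm of [Pan17, Section 4] from zero dual variables, visiting $C_1$ first and $C_2$ second. Let its SHQP steps use any of the halfspaces generated by its projections so far.

The dual variables have the form $y_1=(\alpha,0,\beta)$ and $y_2=\mu(1,1,0)$, and the iterate is $x=(1-\alpha-\mu,\,1-\mu,\,1-\beta)$. All the sets involved are cones, so the nonincreasing dual objective equals $\frac12\|x\|^2$. After two projections $\|x\|^2\le\frac12$, so $y_1\ne0$ from then on.

We claim that $\alpha>0$ and $\mu<1$ after every step. A projection onto $C_1$ sets $y_1=(1-\mu,0,1)$, which is also the normal of the new halfspace. An SHQP step makes $y_1$ a nonzero nonnegative combination of such normals. Every update of $y_2$ gives $\mu=\max\{0,1-\alpha/2\}$. The claim follows by induction. Hence $x_2>0$ forever.

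Our second algorithm replaces $H(x,C_i)$ by a facet halfspace. Here $X=\mathbb R^n$.

**Algorithm 4.3.** (SHQP with facets)

01 $\quad$ Apply Lemma 3.3 to each $C_i$. Let $Q\leftarrow\bigcap_iA_i$ and $x\leftarrow P_Q(d)$.
02 $\quad$ While $x\notin C$
03 $\qquad$ Choose $i$ with $x\notin C_i$. Run Algorithm 4.4 on $C_i$ and $x$ to get $H$.
04 $\qquad Q\leftarrow Q\cap H$ and $x\leftarrow P_Q(d)$.
05 $\quad$ End while. Return $x$.

**Algorithm 4.4.** (Finding a violated facet)

**Input:** Access to $P_D$ for a polyhedron $D$, the data $A,q_0,\dots,q_k,q,\gamma$ of Section 3, and $x\in A\setminus D$.

**Output:** A facet halfspace $H$ of $D$ with $x\notin H$, and the affine hull $L$ of the facet.

01 $\quad y\leftarrow x$, $\ c\leftarrow P_D(x)$, $\ L\leftarrow\{c\}$, $\ \rho\leftarrow1$.
02 $\quad$ While $\dim L<k-1$
03 $\qquad$ Choose $q_j\notin\operatorname{aff}(L\cup\{y\})$.
04 $\qquad$ Let $y'$ be the point of the segment $[y,q_j]$ nearest to $L$.
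05 $\qquad$ Optionally, replace $\rho$ by a smaller positive number.
06 $\qquad z\leftarrow c+\varepsilon(y'-c)$, where $\varepsilon=\min\{1,\rho/\|y'-c\|\}$.
07 $\qquad p\leftarrow P_D(z)$ and $\sigma\leftarrow\langle z-p,\,p-c\rangle$.
08 $\qquad$ If $\sigma=0$ (a *hit*), let $L\leftarrow\operatorname{aff}(L\cup\{p\})$, $\ y\leftarrow z$, $\ c\leftarrow\frac12(c+p)$, $\ \rho\leftarrow\rho/2$.
09 $\qquad$ If $\sigma>0$ (a *miss*), let $\rho\leftarrow\gamma\sigma/(2\langle z-p,\,p-q\rangle)$.
10 $\quad$ End while. Return $H=H(y,D)$ and $L$.

**Remark 4.5.** (Hits and misses) The algorithm grows a flat piece of the boundary of $D$, one dimension at a time. A call made close enough to $c$ is a hit, but we do not know how close is enough. A miss reveals a scale at which one more facet disappears from view.

**Remark 4.6.** (On line 05) We say that line 05 *avoids* a finite family $\mathcal Z$ of flats if it makes $\rho$ so small that $\mathbb B(c,\rho)$ meets only those members of $\mathcal Z$ that contain $c$. This is always possible and costs no calls.

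## 5. Exact solution 1: The SHQP method

We first recall a classical fact.

**Lemma 5.1.** (Vectors at nonacute angles) *A Euclidean space of dimension $t$ contains at most $2t$ nonzero vectors with pairwise nonpositive inner products.*

*Proof.* Let $e$ be one of the vectors, scaled to unit length, and project the others onto $e^\perp$. Their inner products become $\langle v,v'\rangle-\langle v,e\rangle\langle v',e\rangle\le0$. At most one of them projects to zero, because two negative multiples of $e$ have a positive inner product. Induction on $t$ finishes the proof. ∎

**Theorem 5.2.** (Finite termination) *In any Hilbert space, Algorithm 4.1 returns $P_C(d)$ after at most $\sum_iN_i2^{N_i}$ iterations.*

*Proof.* Fix $i$ and a subset $S$ of the inequalities of $C_i$. Consider the iterations that use $C_i$ and in which $S$ is exactly the active set at $P_{C_i}(x)$. Let $x$ and $x'$ be the iterates in two of them, with $x'$ the later one. Write $x=p+v$ and $x'=p'+v'$, where $p$ and $p'$ are the projections onto $C_i$.

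The nonzero vectors $v,v'$ lie in the span of the normals indexed by $S$, and $p'-p$ is orthogonal to that span. Since $x'\in H(x,C_i)$,

$$
\langle v,v'\rangle=\langle v,x'-p\rangle\le0 .
$$

By Lemma 5.1 there are at most $2|S|$ such iterations. Summing over $S$ gives $N_i2^{N_i}$. At termination $x=P_Q(d)\in C\subset Q$, so $x=P_C(d)$. ∎

For the lower bound we need a polygon with many sides and a short description. We use the reflection technique of [BN01, KP11], applied to a parabola.

**Lemma 5.3.** (A polygon with a small lift) *Let $\Pi$ be the convex hull of $0$ and the points $(2^{-j},4^{-j})$, $0\le j<2^k$. Then $\Pi=\Lambda(Y)$, where $\Lambda$ is linear and $Y\subset\mathbb R^{k+1}$ is a polytope defined by $2k+2$ inequalities.*

*Proof.* Write points of $\mathbb R^3$ as $\zeta=(\zeta_0,\zeta_1,\zeta_2)$. Let $g(\tau)=(1,\tau,\tau^2)$, and let $K_l$ be the convex cone generated by $g(2^{-j})$, $0\le j<2^l$. Put

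$$
\kappa_l=2^{1-2^{l+1}},\qquad \varphi_l(\zeta)=\zeta_2-\kappa_l\zeta_0,\qquad u_l=(1/\kappa_l,0,-1).
$$

The linear map $R_l\zeta=\zeta+\varphi_l(\zeta)u_l$ sends $g(\tau)$ to $(\tau^2/\kappa_l)\,g(\kappa_l/\tau)$. Hence $K_{l+1}=\operatorname{conv}(K_l\cup R_lK_l)$. Since $\varphi_l\ge0$ on $K_l$, we get

$$
K_{l+1}=\{\zeta+\mu u_l:\ \zeta\in K_l,\ 0\le\mu\le\varphi_l(\zeta)\}.
$$

Indeed, the right side is convex and is the union of the segments $[\zeta,R_l\zeta]$.

So $K_k$ consists of the points $\zeta=\mu_0g(1)+\sum_{l<k}\mu_{l+1}u_l$, where $\mu$ satisfies $2k+1$ linear inequalities that include $\mu\ge0$. Adding $\zeta_0\le1$ gives a bounded set $Y$. Its image under $\mu\mapsto(\zeta_1,\zeta_2)$ is $\Pi$. ∎

**Theorem 5.4.** (Exponentially many iterations) *For each $k\ge2$ there is an instance in $\mathbb R^{k+3}$ with $m=2$ and $N=2k+7$ on which Algorithm 4.1, without line 04, makes at least $2^{k-2}$ iterations.*

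*Proof.* First consider the planar instance $C_1=\Pi$, $C_2=\{\xi_2\le0\}$, $d=(\frac14,0)$. Its solution is $0$.

Let $0<t\le\frac14$ and $p=P_\Pi(t,0)$. Then $p\ne0$, so $p_1>0$ and $p_2\ge p_1^2$. The halfspace $H((t,0),\Pi)$ contains $0$, which gives $(t-p_1)p_1\ge p_2^2$. This halfspace therefore has the form

$$
\xi_2\ge a(\xi_1-t'),\qquad\text{where } a=\frac{t-p_1}{p_2}\ge\frac{p_2}{p_1}\ge p_1\ \text{ and }\ 0\le t'<t. \tag{5.1}
$$

**Claim:** If $t\ge2^{3-2^k}$, then $t'\ge t/16$.

Take the vertex of $\Pi$ with first coordinate in $[t,2t)$. The segment from $0$ to this vertex passes within $2t^2$ of $(t,0)$. Hence $a\ge p_1\ge t-2t^2\ge t/2$. Next take the vertex $(\tau,\tau^2)$ with $t/8<\tau\le t/4$. It satisfies (5.1), so $t'\ge\tau-\tau^2/a\ge\tau/2$. This proves the claim.

The first iteration moves to $P_\Pi(d)$, and the second adds the halfspace $C_2$. Every point of $C_2$ satisfying (5.1) has $\xi_1\le t'$. So the following iterates are $(t_1,0),(t_2,0),\dots$, where $t_0=\frac14$ and $t_{l+1}=t_l'$. By the claim, $t_l\ge2^{-2-4l}>0$ for all $l<2^{k-2}$. The planar run thus has at least $2^{k-2}$ iterations.

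Now work in $\mathbb R^2\times\mathbb R^{k+1}$ with $d=(\frac14,0,\dots,0)$, $C_2=\{\xi_2\le0\}$ and

$$
C_1^\epsilon=\{(\Lambda\mu,\epsilon\mu):\mu\in Y\}.
$$

For $\epsilon>0$, the set $C_1^\epsilon$ is given by $2k+2$ inequalities and two equations, so $N=2k+7$. Both sets contain $0$. As $\epsilon\to0$, the set $C_1^\epsilon$ tends to $\Pi\times\{0\}$ in the Hausdorff distance.

Hence, if an iterate converges to a planar iterate outside $\Pi$, then the coefficients of its halfspace converge too. The halfspace from $C_2$ is always $C_2$ itself. The planar halfspaces have the common interior point $(-R,-1)$ for large $R$, so the projection of $d$ onto their intersection is continuous in their coefficients. By induction, the iterates of the first $2^{k-2}$ iterations converge to the planar ones. For small $\epsilon>0$ none of them is feasible. ∎

## 6. Exact solution 2: Counting inequalities

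**Proposition 6.1.** (Properties of Algorithm 4.4) *Algorithm 4.4 terminates with the stated output after exactly $k-1$ hits. Moreover:*

1. *At each miss, $p\in\mathbb B(c,\rho)$ for the radius used in line 06, and some facet of $D$ contains $p$ but not $c$.*
2. *The number of misses is at most the number of facets of $D$.*

*Proof.* We show that the following hold whenever line 02 is reached.

(a) $L\subset A$, and $c$ is an interior point of $D\cap L$ relative to $L$.

(b) $y\in\operatorname{conv}(\{x\}\cup D)\setminus D$, and $P_L(y)=P_D(y)$.

Both hold after line 01. Assume that they hold and that $\dim L<k-1$. The flat $\operatorname{aff}(L\cup\{y\})$ has dimension less than $k$, so line 03 can be carried out. Put

$$
v=y-P_L(y),\qquad u=q_j-P_L(q_j),\qquad w=y'-P_L(y').
$$

The vectors $u$ and $v$ are linearly independent, and $w$ is the point of least norm in $[v,u]$. Therefore

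$$
\langle w,v\rangle\ge\|w\|^2>0\quad\text{and}\quad\langle w,u\rangle\ge\|w\|^2>0. \tag{6.1}
$$

We also have $z-P_L(z)=\varepsilon w$.

By (b), $\langle v,\xi-c\rangle\le0$ for all $\xi\in D$. But $\langle v,z-c\rangle=\varepsilon\langle v,w\rangle>0$. So $z\in\operatorname{conv}(\{x\}\cup D)\setminus D$. Since $c\in D$, we have $\sigma\ge0$ and

$$
\|p-c\|\le\|z-c\|\le\rho. \tag{6.2}
$$

*Case 1: a hit.* Here $c$ maximizes $\langle z-p,\cdot\rangle$ over $D$. By (a), $z-p$ is orthogonal to $L$. If $p$ were in $L$, then $z-p=\varepsilon w$, and (6.1) would give

$$
\langle z-p,\,q_j-p\rangle=\varepsilon\langle w,u\rangle>0 .
$$

This contradicts $p=P_D(z)$. Thus $\dim L$ grows by one.

The point $\frac12(c+p)$ is relatively interior to the pyramid with base $D\cap L$ and apex $p$, so (a) is preserved. The vector $z-p$ is orthogonal to $L$ and to $p-c$, so (b) is preserved. By (6.2), the new ball $\mathbb B(c,\rho)$ lies in the old one.

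*Case 2: a miss.* Since $z\in A$, we can write $z-p=\sum_s\lambda_sa_s$ with $\lambda_s>0$. Here $\|a_s\|=1$, and the inequalities $\langle a_s,\cdot\rangle\le b_s$ define facet halfspaces active at $p$. Then

$$
\sigma=\sum_s\lambda_s\big(b_s-\langle a_s,c\rangle\big),\qquad
\langle z-p,\,p-q\rangle=\sum_s\lambda_s\big(b_s-\langle a_s,q\rangle\big)\ge\gamma\sum_s\lambda_s .
$$

So for some $s$,

$$
\rho\ \ge\ b_s-\langle a_s,c\rangle\ \ge\ \frac{\gamma\sigma}{\langle z-p,\,p-q\rangle}\ >\ 0,
$$

where the first inequality follows from (6.2). Line 09 therefore shrinks the ball. The facet $s$ meets the old ball at $p$ and is disjoint from the new ball. This proves (1). The balls are nested throughout the run, so different misses remove different facets. This proves (2).

The loop thus ends with $\dim L=k-1$. By (a) and (b), $H(y,D)$ supports $D$ along a set with affine hull $L$, and its normal is parallel to $A$. It is therefore a facet halfspace. It contains $D$ but not $y$, so by (b) it does not contain $x$. ∎

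**Theorem 6.2.** (Polynomial bound in $N$) *In $\mathbb R^n$, Algorithm 4.3 returns $P_C(d)$ after solving at most $N+1$ quadratic programs.*

1. *If line 05 of Algorithm 4.4 is omitted, it makes at most $N(3n+2m)+\sum_iN_i^2$ calls.*
2. *If line 05 avoids the affine hulls of all sets of points $p$ obtained at earlier misses, it makes at most $N(4n+2m)$ calls.*

*Proof.* Each iteration adds a facet halfspace that is violated by a point of $Q$, and is therefore new. So $C_i$ is used at most $N_i$ times. The output is correct as in Theorem 5.2.

Testing whether $x\in C$ takes at most $m$ calls, and supplies the projection needed in line 01 of Algorithm 4.4. Since $m\le N$, the number of calls other than misses is at most

$$
m(2n+1)+m(N+1)+(n-1)N\le N(3n+2m).
$$

Statement (1) now follows from Proposition 6.1(2).

For (2), charge each miss to a facet $F$ that contains $p$ but not $c$. The points charged to $F$ earlier span a flat $Z\subset\operatorname{aff}F$. Since $c$ lies in the polyhedron but not in $F$, we have $c\notin Z$. Line 05 then ensures $p\notin Z$. So the points charged to $F$ are affinely independent, and there are at most $n$ of them. The whole run has at most $nN$ misses. ∎

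**Corollary 6.3.** (Hilbert spaces) *In any Hilbert space, $P_C(d)$ can be found with at most $18N^3$ calls.*

*Proof.* Start with $V=\operatorname{span}\{d\}$ and run Algorithm 4.3 inside $V$. If a call returns a point outside $V$, add that point to $V$ and restart. Each $P_{C_i}(z)-z$ lies in the span of the $N$ constraint normals. Hence there are at most $N+1$ runs, and $\dim V\le N+1$.

As long as its answers stay in $V$, a run receives the projections onto the polyhedra $C_i\cap V$. Each equation or inequality that it puts into $Q$ comes from projections onto some $C_i$. It is thus valid on all of $C_i$, and its normal lies in $V$. It follows that $P_V(C)\subset Q$, so $Q\neq\emptyset$.

This is all that the count in Theorem 6.2(1) requires, so a run makes at most $6N^2+3N$ calls. The last run returns $x=P_Q(d)\in C$, and

$$
\|x-d\|\le\|P_V(\xi)-d\|\le\|\xi-d\|\quad\text{for all }\xi\in C .
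$$

So $x=P_C(d)$. ∎

## 7. Exact solution 3: Extended formulations

When there are exponentially many facets, we cannot afford to collect them all. However, the facets of an extended formulation depend polynomially on a few unknown real numbers. We keep a list of algebraic varieties, one of which contains these numbers.

Each variety predicts finitely many flats, and hence finitely many possible solutions. We search among these by a weighted halving rule. Whenever we observe something that a variety did not predict, we replace that variety by varieties of lower dimension.

Lowering the dimension of a parameter variety by test points is an idea from algebraic complexity [HS80]. The weights are in the spirit of [LW94], and the use of centerpoints for cutting planes follows [BO17]. We take $X=\mathbb R^n$ until the last theorem of the section.

### 7.1. Parametrized families and known results

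**Assumption 7.1.** (Parametrized inequalities) We are given real polynomials $\ell_1,\dots,\ell_M$ in $(\theta,x)\in\mathbb R^r\times\mathbb R^n$. They are affine in $x$ and have degree at most $\delta$ in $\theta$, where $\delta\ge1$. For some unknown $\theta^*\in\mathbb R^r$ and unknown sets $J_i\subset[1,M]$,

$$
C_i=\{x:\ell_s(\theta^*,x)\le0\text{ for all }s\in J_i\}.
$$

**Lemma 7.2.** (Extended formulations are parametrized) *There is a list of polynomials, depending only on $n$ and $E$, with*

$$
r=E(n+E+1),\qquad M\le2\cdot4^E,\qquad\delta=E,
$$

*for which Assumption 7.1 holds whenever the $C_i$ have extended formulations of total size at most $E$.*

*Proof.* Let $\theta$ consist of the entries of an $E\times n$ matrix $G$, an $E\times E$ matrix $B$ and a vector $b\in\mathbb R^E$. Take the polynomials

$$
\pm\det\big[\,B_{I,J}\ \big|\ (Gx-b)_I\,\big],\qquad I,J\subset[1,E],\quad |I|=|J|+1. \tag{7.1}
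$$

Only the column space of $B_i$ matters, so we may assume that $B_i$ is square. Form $\theta^*$ by stacking the $G_i$ and the $b_i$, placing the $B_i$ along the diagonal, and padding with zeros.

By Farkas' lemma, $C_i$ is defined by the inequalities $\lambda^T(G_ix-b_i)\le0$, where $\lambda$ runs over generators of the extreme rays of $\{\lambda\ge0:B_i^T\lambda=0\}$. If $I$ is the support of such a $\lambda$, then the rows of $B_i$ indexed by $I$ have rank $|I|-1$. Choose $|I|-1$ columns $J$ that attain this rank.

The left kernel of the resulting submatrix is spanned by $\lambda_I$. It is also spanned by the vector of cofactors of the last column in (7.1). So one of the two polynomials (7.1), evaluated at $\theta^*$, is a positive multiple of $\lambda^T(G_ix-b_i)$. ∎

**Theorem 7.3.** (Known results)

1. *(Bézout's inequality; see [Hei83].) Let $W\subset\mathbb C^r$ be an irreducible variety, and let $f$ be a polynomial of degree at most $\delta$ that does not vanish identically on $W$. Then the irreducible components of $W\cap\{f=0\}$, if any, have dimension $\dim W-1$, and their degrees sum to at most $\delta\deg W$.*
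2. *(Centerpoint theorem [Rad46].) For finitely many points of $\mathbb R^n$ with positive weights, there is a point $x$ in their convex hull such that every closed halfspace containing $x$ carries at least $1/(n+1)$ of the total weight.*

### 7.2. Hypotheses and candidates

For a variety $W\subset\mathbb C^r$ and $s\in[1,M]$, define the flat

$$
Z(W,s)=\{x\in\mathbb R^n:\ell_s(\theta,x)=0\text{ for all }\theta\in W\}.
$$

We fix the constants

$$
\Gamma=\big((r+1)M+1\big)^n,\qquad \beta=\frac1{(2n+2)\,nM\delta\,\Gamma}.
$$

**Definition 7.4.** (Hypotheses and records) A *hypothesis* $h$ of *depth* $t$ is a chain $\mathbb C^r=W_0\supset\dots\supset W_t$ of irreducible varieties with $\dim W_j=r-j$. We set

$$
W(h)=W_t,\qquad \mathcal Z(h)=\{Z(W_j,s):0\le j\le t,\ s\in[1,M]\},\qquad \omega(h)=\beta^t\deg W_t .
$$

The hypothesis is *true* if $\theta^*\in W(h)$.

A *record* is a pair $(S,c)$, where $S\subset\mathbb R^n$ has at most $n$ points and $c\in\mathbb R^n$. It is *valid* if some $\ell_s(\theta^*,\cdot)$ vanishes on $S$ but not at $c$. A hypothesis $h$ *explains* it if some member of $\mathcal Z(h)$ contains $S$ but not $c$.

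Given a record $(S,c)$, a *child* of $h$ is obtained by appending to $h$ an irreducible component of $W(h)\cap\{\ell_s(\cdot,p)=0\}$. Here $s\in[1,M]$ and $p\in S$ are any choices with $p\notin Z(W(h),s)$.

To *refine* a finite list $\mathcal H$ of hypotheses by $(S,c)$, we repeat the following while it is possible: take a member that does not explain $(S,c)$, and replace it by all of its children.

**Lemma 7.5.** (Properties of refinement)

1. *Refinement terminates. Afterwards every member explains $(S,c)$, as well as every record that its ancestor in the old list explained.*
2. *If $(S,c)$ is valid and $\mathcal H$ has a true member, then so does the refined list.*
3. *If $h$ is replaced, then the values of $\omega$ on its descendants in the refined list sum to at most $\omega(h)/((2n+2)\Gamma)$.*

*Proof.* Each hypothesis has finitely many children, and depths are at most $r$. Also, $\mathcal Z(h)$ only grows when we pass to a child. This gives (1).

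For (2), suppose that a true $h$ does not explain $(S,c)$. Let $\ell_s(\theta^*,\cdot)$ vanish on $S$ but not at $c$. Since $\theta^*\in W(h)$, we have $c\notin Z(W(h),s)$. Hence some $p\in S$ lies outside $Z(W(h),s)$. A component of $W(h)\cap\{\ell_s(\cdot,p)=0\}$ contains $\theta^*$ and gives a true child.

By Theorem 7.3(1), the values of $\omega$ on the children of $h$ sum to at most $nM\delta\beta\,\omega(h)=\omega(h)/((2n+2)\Gamma)$. Further replacements only lower this sum, which gives (3). ∎

Let $\bar A=\bigcap_iA_i$. The *candidates* of $h$ are the projections of $d$ onto the nonempty flats

$$
\bar A\cap Z_1\cap\dots\cap Z_j,\qquad 0\le j\le n,\quad Z_1,\dots,Z_j\in\mathcal Z(h).
$$

Each hypothesis has at most $\Gamma$ candidates. The algorithm keeps an outer polyhedron $Q$, and the distance $U$ from $d$ to the best feasible point found. A point $\xi$ is *live* if $\xi\in Q$ and $\|\xi-d\|<U$. The live points form a convex set.

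**Algorithm 7.6.** (SHQP with centerpoints)

01 $\quad$ Apply Lemma 3.3 to each $C_i$. Let $Q\leftarrow\bar A$, $\ U\leftarrow\infty$, $\ \mathcal H\leftarrow\{(\mathbb C^r)\}$.
02 $\quad$ While $\|P_Q(d)-d\|<U$
03 $\qquad$ For each $h\in\mathcal H$, add weight $\omega(h)$ to each live candidate of $h$. Let $x$ be a centerpoint of this weighted set.
04 $\qquad$ If $x\in C$, let $U\leftarrow\|x-d\|$. Otherwise carry out lines 05 to 07.
05 $\qquad\quad$ Choose $i$ with $x\notin C_i$, and run Algorithm 4.4 on $C_i$ and $x$. Let its line 05 avoid $\bigcup_{h\in\mathcal H}\mathcal Z(h)$, and refine $\mathcal H$ by $(\{p\},c)$ after each miss.
06 $\qquad\quad$ With output $H$ and $L$, refine $\mathcal H$ by $(S,q)$. Here $S$ is an affine basis of $L$, and $q$ is the barycenter found for $C_i$.
07 $\qquad\quad Q\leftarrow Q\cap H$.
08 $\quad$ End while. Return $P_Q(d)$.

The weights in line 03 are computed afresh in each iteration.

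### 7.3. Proof of the main result

**Theorem 7.7.** (Polynomial bound for parametrized families) *Under Assumption 7.1, Algorithm 7.6 returns $P_C(d)$ after*

$$
O\Big((m+n)\,n^2\,(r+1)\log\big(2(r+1)M\delta\big)\Big)
$$

*calls. The implied constant is absolute.*

*Proof.* **Step 1: The list $\mathcal H$ is never empty.** Each facet of $C_i$ is the subset of $C_i$ where some $\ell_s(\theta^*,\cdot)$ vanishes. The records in line 05 are therefore valid by Proposition 6.1(1). Those in line 06 are valid because $q$ lies in $C_i$ but in none of its facets. By Lemma 7.5(2), $\mathcal H$ always has a true member.

**Step 2: There are at most $r$ misses in total.** At a miss, every avoided flat that contains $p$ also contains $c$. So no member of $\mathcal H$ explains $(\{p\},c)$, and refinement raises the least depth in $\mathcal H$. The least depth never decreases and never exceeds $r$.

**Step 3: At line 02, $P_Q(d)$ is a candidate of every $h\in\mathcal H$.** Consider a halfspace $H$ of $Q$, found for $C_i$ together with the flat $L$. By Lemma 7.5(1), some $Z\in\mathcal Z(h)$ contains $L$ but not $q$. Since $L$ is a hyperplane of $A_i$ and $q\in A_i$,

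$$
A_i\cap Z=L=A_i\cap\partial H .
$$

Thus $\bar A\cap\partial H=\bar A\cap Z$. Now $P_Q(d)$ is the projection of $d$ onto the intersection of $\bar A$ with the hyperplanes $\partial H$ active at $P_Q(d)$. At most $n$ of these hyperplanes are needed to define that intersection, which proves the assertion.

Let $\Omega$ be the total weight in line 03. Whenever the loop is entered, $P_Q(d)$ is live. Hence

$$
\Omega\ \ge\ \sum_{h\in\mathcal H}\omega(h)\ \ge\ \beta^r. \tag{7.2}
$$

In particular, the centerpoint $x$ exists. It is live by convexity, so it lies in every $A_i$, as Algorithm 4.4 requires. It also follows that the live set never grows.

**Step 4: Each iteration reduces $\Omega$ by a fixed factor.** We first find a closed halfspace that contains $x$ and has no live point after the iteration. If $x\notin C$, take $\{\xi:\langle v,\xi-x\rangle\ge0\}$, where $v$ is the outer normal of $H$. If $x\in C$, take $\{\xi:\langle x-d,\xi-x\rangle\ge0\}$. (If $x=d\in C$, no live point remains at all.)

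By the choice of $x$, the hypotheses that were not replaced now contribute at most $(1-\frac1{n+1})\Omega$. Each new hypothesis has at most $\Gamma$ candidates. By Lemma 7.5(3) and (7.2), the new hypotheses together contribute at most

$$
\Gamma\sum_{h}\frac{\omega(h)}{(2n+2)\Gamma}\le\frac{\Omega}{2n+2},
$$

where the sum is over the list at the start of the iteration. The new total weight is therefore at most $(1-\frac1{2n+2})\Omega$.

**Step 5: Counting calls.** Initially $\Omega\le\Gamma$. By Step 4 and (7.2), the number of iterations is at most

$$
R=1+(2n+2)\big(\ln\Gamma+r\ln(1/\beta)\big).
$$

Both $\ln\Gamma$ and $\ln(1/\beta)$ are $O(n\log(2(r+1)M\delta))$. Apart from misses, an iteration makes at most $m+n$ calls. The total is at most $m(2n+1)+r+(m+n)R$, which gives the stated bound.

At termination, some $\xi\in C\subset Q$ satisfies $\|\xi-d\|=U\le\|P_Q(d)-d\|$. Hence $P_Q(d)=\xi\in C$, and this point is $P_C(d)$. ∎

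**Theorem 7.8.** (Polynomial bound in $E$) *There is a projection method that, without knowing $E$, finds $P_C(d)$ with*

$$
O\big(n^2(m+n)E(n+E)^2\big)
$$

*calls whenever the polyhedra $C_i\subset\mathbb R^n$ have real extended formulations of total size $E$. In an arbitrary Hilbert space, $O(E^7)$ calls suffice. The implied constants are absolute.*

*Proof.* For $E'=1,2,4,\dots$, run Algorithm 7.6 with the polynomials that Lemma 7.2 gives for $E'$. Abandon the run if $\mathcal H$ becomes empty.

The proof of Theorem 7.7 uses the existence of $\theta^*$ only in Step 1. So every run is either abandoned or returns $P_C(d)$, and it does so within $O(n^2(m+n)E'(n+E')^2)$ calls. The first run with $E'\ge E$ is not abandoned. Summing over $E'$ gives the first bound.

In a Hilbert space, use the restarts of Corollary 6.3. By Farkas' lemma, all constraint normals lie in the span of the $E$ vectors that represent the rows of the $G_i$. So there are at most $E+1$ subspaces $V$, each of dimension at most $E+1$. The sets $C_i\cap V$ again have extended formulations of total size $E$. As before, the inclusion $P_V(C)\subset Q$ shows that $Q$ stays nonempty and that the final output is $P_C(d)$. Since $m\le E$, each subspace costs $O(E^6)$ calls. ∎

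## 8. Lower bounds for all projection methods

We use the following result of Kwan, Sauermann and Zhao.

**Theorem 8.1.** (Cyclic polygons [KSZ22]) *A convex polygon with $t$ vertices, all on one circle, is an affine image of a polytope with at most $24\sqrt t$ facets.*

By Yannakakis' theorem [Yan91], the least number of facets in such a lift is the nonnegative rank of the slack matrix. It is therefore unchanged by polarity. So a polygon with $t$ sides circumscribed about a circle also has a lift with at most $24\sqrt t$ facets. Choosing coordinates $(x,u)$ on the affine hull of the lift gives an extended formulation of that size.

**Theorem 8.2.** (Lower bounds in the plane) *Let $K\ge1$. No projection method solves, with at most $K$ calls each, all instances in $\mathbb R^2$ that have*

$$
m=2,\qquad N\le K+6,\qquad E\le24\sqrt{K+5}+1 .
$$

*Proof.* Suppose that such a method exists. Let $D$ be the unit disc centered at $(0,1)$, let $C_2=\{\xi_2\le0\}$, and let $d=(1,0)$. Run the method for at most $K$ calls, answering as though $C_1$ were $D$.

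Let $\Pi_1$ be the intersection of the square $\{|\xi_1|\le1,\ 0\le\xi_2\le2\}$ with the halfspaces $H(z,D)$, taken over all points $z\notin D$ at which $P_{C_1}$ was requested. Every closed convex set between $D$ and $\Pi_1$ gives the same answers as $D$.

All sides of $\Pi_1$ are tangent to $D$, and only the bottom side passes through the origin. Hence the projection of $d$ onto $\Pi_1\cap C_2$ is a point $\xi=(b,0)$ with $b>0$. This point is not in $D$, so we may define $\Pi_2=\Pi_1\cap H(\xi,D)$.

Both polygons are circumscribed about $D$ and have at most $K+5$ sides. So the instances $(\Pi_1,C_2)$ and $(\Pi_2,C_2)$ satisfy the size bounds, and $0$ is feasible for both. The method receives the same answers on both and returns the same point. But the solution of the first instance is $\xi$, which is infeasible for the second. ∎
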